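# Approximating Completely Decentralized Stochastic Control by Periodic Sharing: A Sharp Power Law under Minorization and Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams that share their information every $K$ steps admit a centralized reduction, and Mrani-Zentar and Yüksel have proposed them as approximations of teams that never share. We study how accurate this approximation can be, uniformly in the discount factor. We assume that the state regenerates with probability $\delta$ at each step, and that, for each joint action, the laws of the next joint measurement from any two states are within a factor $L$ of each other. If $(1-\delta)L>1$, the two optimal costs per stage differ by $O(K^{-\theta})$, where
$$\theta=\frac{\log(1/(1-\delta))}{\log L}<1.$$
If also $\delta(L+1)\ge1$, which is automatic for $\delta\ge1/2$, this order is exact. A single two-agent model with countable state and action spaces attains it for every $K$, both for the average cost and as the discount factor tends to one. For each $K$, a finite model attains it as well. If $(1-\delta)L\le1$, the worst-case difference is of order $1/K$ up to logarithmic factors.

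## 1 Problem Description

Consider $N$ agents with standard Borel state, measurement and action spaces $\mathbb X$, $\mathbb Y^i$, $\mathbb U^i$. The initial state has law $\mu$. Given $x_t$, the measurements $y^i_t\sim Q^i(\cdot|x_t)$ are drawn independently. The agents then choose $u_t=(u^1_t,\dots,u^N_t)$ and pay $c_t=c(x_t,u_t)$, and the next state is drawn from $\tau(\cdot|x_t,u_t)$. The cost $c$ is Borel with values in $[0,1]$. We write $y_t=(y_t^1,\dots,y_t^N)$ and $Q=\bigotimes_iQ^i$.

### 1.1 Information structures

* *Completely decentralized information structure (CDIS):* $u^i_t$ is a Borel function of $y^i_{[0,t]}$.
* *$K$-step periodic information sharing pattern (KSPISP):* for $jK\le t<(j+1)K$, the action $u^i_t$ may also depend on $y_{[0,jK-1]}$ and $u_{[0,jK-1]}$.

Taking infima over KSPISP policies, define
$$J_K(\beta,\mu)=\inf E\sum_{t\ge0}\beta^tc_t,\qquad g_K(\mu)=\inf\limsup_{T\to\infty}\frac1T E\sum_{t<T}c_t .$$
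Define $J_\infty$ and $g_\infty$ in the same way with CDIS policies. We study the gaps $(1-\beta)(J_\infty-J_K)$ and $g_\infty-g_K$.

### 1.2 The class of models

Let $\Lambda(\cdot|x,u)=\int Q(\cdot|x')\tau(dx'|x,u)$ be the law of the next joint measurement.

**Assumption 1.1.** There are $\delta\in(0,1)$, $L\ge1$ and a probability measure $\nu$ such that, for all $x,x',u$:

(i) $\tau(\cdot|x,u)\ge\delta\nu(\cdot)$;

(ii) $\Lambda(\cdot|x,u)\le L\,\Lambda(\cdot|x',u)$.

We denote this class by $\mathcal C(\delta,L)$. Throughout, $\rho=1-\delta$. When $\rho L>1$, we put $\theta=\log(1/\rho)/\log L\in(0,1)$.

## 2 Literature Review and Contributions

### 2.1 Literature review

Separation theorems for periodic sharing in finite models appear in [2, 3], and the general common information approach in [4]. Mrani-Zentar and Yüksel [1] treat standard Borel spaces and study existence and finite approximations for the reduced problem. One of their motivations is that a long period approximates the CDIS. Relaxations that add communication also provide standard performance bounds in multi-agent planning [5].

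The two information structures coincide before time $K$, so $(1-\beta)(J_\infty-J_K)\le\beta^K$. This estimate requires a period longer than the effective horizon $1/(1-\beta)$. A single stage of the reduced problem then contains essentially the whole decentralized problem. One would hope that a system which forgets its state quickly needs a much shorter period, independent of $\beta$.

For a single controller, estimates uniform in $\beta$ follow from reachability, filter contraction or coupling conditions [6, 7, 8]. For zero-sum games with public signals, [9] obtains a uniform value from a Doeblin condition on beliefs. These arguments use a belief held by every decision maker, which the CDIS does not provide. The finite-horizon approximations of [10] rely on information sharing. We know of no earlier determination of the rate in K for a mixing class of decentralized models.

Several of our tools are borrowed. We use the splitting construction [11] and Witsenhausen's tensorization of maximal correlation [12]. Hiding a bit in an inner product comes from communication complexity [13] and leakage-resilient storage [14]. Two isolated agents also serve as the memory of a limited verifier in [15].

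### 2.2 Main contributions

1. **An upper bound uniform in the discount factor.** In $\mathcal C(\delta,L)$, both gaps are $O(K^{-\theta})$ if $\rho L>1$, and $O(K^{-1}\log^4(2K))$ otherwise (Theorem 3.1). The constants depend only on $\delta$ and $L$. No rate better than $1/K$ is possible (Example 3.3).

2. **A matching example.** If $\rho L>1$ and $\delta(L+1)\ge1$, one countable-state model in $\mathcal C(\delta,L)$ has average-cost and vanishing-discount gaps of order $K^{-\theta}$ for all $K$. For each $K$, the same lower bound holds in a finite model, where all the regularity hypotheses of [1] are satisfied (Theorem 4.1).

In the range of item 2, the period that guarantees accuracy $\varepsilon$ over all models and discount factors therefore has exact order $\varepsilon^{-1/\theta}$. For example, $\delta=1/2$ and $L=16$ require a period of order $\varepsilon^{-4}$, although the state regenerates every second step on average. For fixed $\delta$, the exponent $\theta$ tends to zero as $L$ grows.

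### 2.3 Notation and preliminaries

The letter $C$ denotes constants that depend only on $\delta$ and $L$ and may change from line to line.

Let $V_n(\mu)$ be the optimal expected total cost over $n$ steps under the CDIS. Common randomness independent of the system does not lower it, since one can condition on that randomness. Put $\underline V_n=\inf_\mu V_n(\mu)$ and $\overline V_n=\sup_\mu V_n(\mu)$.

Freezing the past measurements in a CDIS policy gives another CDIS policy. Hence
$$E\Big[\sum_{j=t}^{t+n-1}c_j\ \Big|\ \text{all randomness generated up to and including }x_t\Big]\ge\underline V_n. \tag{1}$$
This also holds for a KSPISP policy when $K$ divides $t$ and $n\le K$. In the other direction, the agents may discard their past at any fixed time and start a policy designed for the law of the current state. These two observations give
$$\underline V_{n+k}\ge\underline V_n+\underline V_k,\qquad \overline V_n+\underline V_k\le\overline V_{n+k}\le\overline V_n+\overline V_k. \tag{2}$$
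Thus $g=\lim_n\overline V_n/n$ exists, and
$$\underline V_n\le ng\le\overline V_n,\qquad \underline V_K/K\le g_K(\mu)\le g_\infty(\mu)\le\overline V_K/K. \tag{3}$$
Finally, set $G_n=ng-\underline V_n\ge0$ and $A_n=1+\max_{0\le k\le n}G_k$.

## 3 Upper Bound via Restarts from a Simulated Past

Let $r(n)=n^{1-\theta}$ if $\rho L>1$, and $r(n)=(\log_2 2n)^4$ otherwise.

**Theorem 3.1.** *For every model in $\mathcal C(\delta,L)$ and all $K\ge1$, $\beta\in(0,1)$ and $\mu$,*
$$0\le J_\infty(\beta,\mu)-J_K(\beta,\mu)\le C\,r(K)\,\frac{\beta^K}{1-\beta^K}.$$
*Both $(1-\beta)(J_\infty-J_K)$ and $g_\infty-g_K$ are at most $C\,r(K)/K$.*

The main task is to bound $\overline V_n-\underline V_n$. Regeneration alone does not give this bound: the agents do not observe the regeneration times, and measurements made before one of them can affect all later actions. We let the agents enter a good policy at an intermediate time, chosen so that the next few measurements have little effect on its remaining cost.

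### 3.1 Dependence on the initial distribution

**Lemma 3.1.** *Let $H\ge2$ and $M\ge0$ be integers, and put $B_M=\sum_{j=0}^M(\rho L)^{j/2}$. There is an integer $t\in[1,H/2]$ such that*
$$\overline V_{H-t}\le\underline V_H-\underline V_t+C\big(B_M\sqrt{A_H}+H\rho^M\big).$$

**Proof.** Choose a prior and a CDIS policy $\gamma$ whose $H$-step cost is at most $\underline V_H+1$. Let $P$ be the resulting law and $\|\cdot\|$ the norm of $L^2(P)$. Generate the states using independent Bernoulli($\delta$) variables $\xi_t$. If $\xi_t=1$, draw $x_t$ from $\nu$. Otherwise draw it from $(\tau(\cdot|x_{t-1},u_{t-1})-\delta\nu)/\rho$.

*Step 1: The excess cost has small quadratic variation.* For $1\le t\le H$, let
$$R_t=\sum_{j=t}^{H-1}c_j,\qquad \mathcal G_t=\sigma(y_{[0,t-1]},\xi_{[1,t-1]}),\qquad \mathcal G_t^+=\mathcal G_t\vee\sigma(\xi_t),$$
and define
$$e_t=E[R_t|\mathcal G_t]-\underline V_{H-t},\qquad e_t^+=E[R_t|\mathcal G^+_t]-\underline V_{H-t}.$$
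Both are nonnegative by (1), and $e_H=0$. The first $t$ steps cost at least $\underline V_t$ in expectation, so
$$Ee_t^+=Ee_t\le1+\underline V_H-\underline V_t-\underline V_{H-t}=1+G_t+G_{H-t}-G_H\le2A_H. \tag{4}$$
Also $E[e_t^+|\mathcal G_t]=e_t$ and $E[e_{t+1}-e_t^+|\mathcal G_t^+]\ge-1$. Expanding the squares gives
$$\|e_t^+-e_t\|^2+\|e_{t+1}-e_t^+\|^2\le Ee_{t+1}^2-Ee_t^2+2Ee_t^+ .$$
The sum over $1\le t<H$ is at most $4HA_H$. By the Cauchy–Schwarz inequality,
$$\sum_{t=1}^{H-1}\big(\|e_t^+-e_t\|+\|e_{t+1}-e_t^+\|\big)\le3H\sqrt{A_H}. \tag{5}$$

*Step 2: The excess cost after a regeneration.* For a measurement history $h$ of length $t$, let $\varphi_t(h)+\underline V_{H-t}$ be the expected cost of $\gamma$ on $[t,H)$ when the past is frozen at $h$ and $x_t\sim\nu$. Then $0\le\varphi_t(h)\le H$ for every $h$, and $\varphi_H=0$. We abbreviate $\varphi_t(y_{[0,t-1]})$ to $\varphi_t$.

On $\{\xi_t=1\}$ we have $e_t^+=\varphi_t$, and $\xi_t$ is independent of $\mathcal G_t$. Therefore $\delta\|\varphi_t-e_t\|^2\le\|e_t^+-e_t\|^2$. Put $\Delta_t=\varphi_{t+1}-\varphi_t$ for $t<H$, and $\Delta_t=0$ for $t\ge H$. By (5) and the triangle inequality,
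$$\sum_{t=1}^{H-1}\big(\|\varphi_t-e_t\|+\|\Delta_t\|\big)\le CH\sqrt{A_H}. \tag{6}$$

*Step 3: Restarting.* Fix any prior $\mu$ and any $t\in[1,H/2]$. Let $P'$ be the law of the following process. Run $P$ until $u_{t-1}$ has been chosen, replace $x_{t-1}$ by an independent sample from $\mu$, and continue with $\gamma$.

From time $t-1$ onward, this is a run of the system with prior $\mu$ under a CDIS policy that uses the simulated history $y_{[0,t-1]}$ as common randomness. Hence
$$V_{H-t}(\mu)\le V_{H-t+1}(\mu)\le1+E'R_t.$$
Let $\zeta$ be the first $j\in[t,H)$ with $\xi_j=1$, or $H$ if there is none. Then
$$E'R_t\le1/\delta+\underline V_{H-t}+E'\varphi_\zeta,\qquad \varphi_\zeta=\varphi_t+\sum_{j\ge0}\Delta_{t+j}\mathbf 1_{\{\zeta>t+j\}}.$$
The law of $y_{[0,t-1]}$ is the same under $P$ and $P'$, so $E'\varphi_t\le Ee_t+\|\varphi_t-e_t\|$.

*Step 4: Change of measure.* For $k\ge t$, under either law, the conditional distribution of $y_k$ given $y_{[0,k-1]}$ is a mixture over $x$ of $\Lambda(\cdot|x,u_{k-1})$. The action $u_{k-1}$ is the same function of the history under both laws. By Assumption 1.1(ii) and induction, the $P'$-law of $y_{[0,t+j]}$ is at most $L^{j+1}$ times its $P$-law.

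The variable $\Delta_{t+j}$ depends only on $y_{[0,t+j]}$, and $P'(\zeta>t+j)\le\rho^{j+1}$. The Cauchy–Schwarz inequality and the bound $|\Delta_{t+j}|\le H$ give
$$E'\big[|\Delta_{t+j}|\mathbf 1_{\{\zeta>t+j\}}\big]\le\min\big\{(\rho L)^{(j+1)/2}\|\Delta_{t+j}\|,\ H\rho^{j+1}\big\}. \tag{7}$$
Use the first estimate for $j<M$ and the second for $j\ge M$. Together with Step 3 and the first inequality in (4), this yields
$$V_{H-t}(\mu)\le\underline V_H-\underline V_t+C+\|\varphi_t-e_t\|+\sum_{j<M}(\rho L)^{(j+1)/2}\|\Delta_{t+j}\|+CH\rho^M.$$
The right side does not depend on $\mu$. By (6), the terms containing norms have average at most $CB_M\sqrt{A_H}$ over $1\le t\le\lfloor H/2\rfloor$. Choose $t$ at which they do not exceed their average. ∎

**Proposition 3.1.** *For every model in $\mathcal C(\delta,L)$ and all $n\ge1$ and $\mu$, we have $|V_n(\mu)-ng|\le C\,r(n)$.*

**Proof.** Since $\overline V_{H-t}\ge(H-t)g$, Lemma 3.1 gives $G_H\le G_t+C(B_M\sqrt{A_H}+H\rho^M)$. Maximizing over $H\le2n$, we get
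$$A_{2n}\le A_n+C\big(B_M\sqrt{A_{2n}}+n\rho^M\big).$$
Solving this quadratic inequality,
$$\sqrt{A_{2n}}\le\sqrt{A_n}+C\big(B_M+\sqrt{n\rho^M}\big).$$
If $\rho L>1$, take $M=\lceil\log_Ln\rceil$. Since $\rho L=L^{1-\theta}$, the increment is at most $Cn^{(1-\theta)/2}$. If $\rho L\le1$, take $M=\lceil\log_{1/\rho}n\rceil$, and the increment is at most $C\log_22n$. Summing over powers of two, with $A_1\le2$, gives $A_n\le Cr(n)$. This proves the lower estimate.

For the upper estimate, apply (2) and Lemma 3.1 with $H=2n$ and the same $M$:
$$\overline V_n\le\overline V_{2n-t}-\underline V_{n-t}\le ng+G_t+G_{n-t}+C\big(B_M\sqrt{A_{2n}}+n\rho^M\big)\le ng+Cr(n).\qquad∎$$

### 3.2 Proof of Theorem 3.1

Write $S_n=\sum_{j<n}c_j$. Summation by parts gives $\sum_{j<K}\beta^jc_j=\sum_{n=1}^Kw_nS_n$, with nonnegative weights $w_n$ that sum to one. Let $\bar g=g\sum_nnw_n$.

By (1) and Proposition 3.1, every period of a KSPISP policy has expected cost at least $\bar g-Cr(K)$, when discounted to the start of that period.

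For any prior, take a CDIS policy within $1$ of optimal for horizon $K$. By (1), for all $n\le K$ it satisfies
$$ES_n\le\overline V_K+1-\underline V_{K-n}\le ng+Cr(K).$$
Its discounted cost over one period is therefore at most $\bar g+Cr(K)$.

Given a KSPISP policy, construct a CDIS policy as follows. Copy the given policy during the first period, when nothing has been shared. At the start of each later period, discard the past and use the policy just described for the law of the current state. The extra cost is at most $Cr(K)\sum_{j\ge1}\beta^{jK}$, which proves the first assertion. The others follow from $(1-\beta)\beta^K/(1-\beta^K)\le1/K$, from (3), and from Proposition 3.1. ∎

### 3.3 Examples

**Example 3.1.** Suppose that the channels have densities with $h^i(x,y)\le L_ih^i(x',y)$ for all $x,x',y$. Then Assumption 1.1(ii) holds with $L=\prod_iL_i$. It also holds, for some $L$, in every finite model where $\Lambda(y|x,u)$ is always positive.

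**Example 3.2.** Assumption 1.1(ii) was used only to obtain (7). It can be replaced by the condition
$$\int f\,d\Lambda(\cdot|x,u)\le\Big(\rho L\int f^2\,d\Lambda(\cdot|x',u)\Big)^{1/2}\quad\text{for all }f\ge0\text{ and all }x,x',u.$$
This inequality passes to mixtures over $x$ and $x'$, and iterating it backward in time gives the first estimate in (7). It holds when $y_t=\phi(x_t)+w_t$, with $\phi$ bounded and $w_t$ standard Gaussian, if we take $\rho L=\exp(\sup_{x,x'}|\phi(x)-\phi(x')|^2)$. Thus the bounds of Theorem 3.1 also cover such channels under Assumption 1.1(i). We do not claim sharpness for them.

**Example 3.3.** Let $x_t=(a_t,a_t')$, where the $a_t$ are independent fair bits. Let $a'_t=a_{t-1}$ with probability $\rho$, and $a'_t=*$ otherwise. Agent 1 observes $a_t$. Agent 2 observes nothing and guesses $a_t'$, and the cost is $\mathbf 1\{a'_t\ne *,\ u_t^2\ne a_t'\}$. This model belongs to $\mathcal C(\delta,1)$. Sharing removes the expected cost $\rho/2$ once per period, so $g_\infty-g_K=\rho/(2K)$. The normalized discounted gap has the same limit as $\beta\uparrow1$.

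## 4 Sharpness of the Exponent

**Theorem 4.1.** *Suppose $\rho L>1$ and $\delta(L+1)\ge1$. There are a constant $\eta=\eta(\delta,L)>0$ and a two-agent model in $\mathcal C(\delta,L)$ such that, for every $K\ge1$ and every $\mu$,*
$$g_\infty(\mu)-g_K(\mu)\ge\eta K^{-\theta},\qquad \liminf_{\beta\uparrow1}(1-\beta)\big(J_\infty(\beta,\mu)-J_K(\beta,\mu)\big)\ge\eta K^{-\theta}.$$
*The model has countable state and action spaces, compact measurement spaces, and channels dominated by a fixed probability measure. For each $K$, the same inequalities hold, with the same $\eta$, in a two-agent model in $\mathcal C(\delta,L)$ whose spaces are all finite.*

In the construction, each agent keeps a log of its measurements. The team is penalized when the two logs jointly contain a run of $m$ marks, which neither agent can see alone. Runs arise spontaneously at a rate of about $(\rho/L)^m$. Editing a log triggers an alarm, which creates a new run with probability about $\rho^m$.

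Isolated agents pay about $\rho^m$ per stage whether or not they edit. Agents who share can edit only when they need to, and they pay about $K(\rho/L)^m$. Taking $L^m$ to be a large multiple of $K$ leaves a gap of order $\rho^m\asymp K^{-\theta}$. To obtain a single model for all $K$, we let the agents choose $m$ and subsidize that choice.

### 4.1 Construction

Put $p=\rho/L$. Fix an integer $m_0\ge\max\{1,1/(L-1)\}$ with
$$\sum_{m\ge m_0}m\rho^m\le\tfrac14. \tag{8}$$
Let $\mathcal M$ be a nonempty set of integers that are at least $m_0$, called *levels*. For $m\in\mathcal M$, set
$$D_m=m\lceil L^m\rceil,\qquad b_m=\rho^{m+1}/8,$$
and choose a prime $q_m\ge\max\{256D_m^2,\ m/p\}$.

**Measurements.** Let $\mathbb S_m=\mathbb F_{q_m}^2$. A pair $((a,\alpha),(a',\alpha'))\in\mathbb S_m^2$ is *marked* if $aa'+\alpha+\alpha'=0$. A uniform pair is marked with probability $1/q_m$, and each component of a uniform marked pair is uniform. Let $\mathbb Y^1=\mathbb Y^2=\prod_{m\in\mathcal M}\mathbb S_m$, with uniform product measure $\psi$. We write $y^i(m)$ for the coordinate of level $m$.

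**Actions.** An action of either agent is a pair $(m,w)$, consisting of a level and a *log* $w\in(\mathbb S_m\cup\{\bot\})^{D_m}$. For $z\in\mathbb S_m$, define the operation of appending $z$ by
$$(m,w)\oplus z=\big(m,(w_2,\dots,w_{D_m},z)\big).$$
A joint action is *matched* if its two levels agree. A matched action of level $m$ is *bad* if the two logs form marked pairs at $m$ consecutive positions. A pair containing $\bot$ is not marked.

**States and channels.** There are two special states, $\circ$ and $\#$, in which $Q^i=\psi$. The other states are triples $(v,z,f)$, where $v$ is a matched action of some level $m$, $z\in\mathbb S_m^2$, and $f\in\{0,1\}$. In such a state, $Q^i$ is $\psi$ conditioned on $y^i(m)=z^i$. All channels are dominated by $\psi$.

A joint action $u$ is *accepted* in state $x$ in either of these cases:

* $x=\circ$ and $u$ is matched;
* $x=(v,z,f)$ and $u^i=v^i\oplus z^i$ for both $i$.

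Otherwise it is *rejected*. The *alarm* $F(x,u)$ equals $1$ if $u$ is rejected or $x$ has the form $(v,z,1)$, and it equals $0$ otherwise. Write $F_t=F(x_t,u_t)$.

**Transitions.** Let the $\omega_t$ be independent, taking the values $\mathsf{reset}$, $\mathsf{mark}$, $\mathsf{plain}$ with probabilities $\delta$, $p$, $\rho-p$.

* If $\omega_{t+1}=\mathsf{reset}$, then $x_{t+1}=\circ$.
* Otherwise, if $u_t$ is not matched, then $x_{t+1}=\#$.
* Otherwise $u_t$ is matched at some level $m$, and $x_{t+1}=(u_t,z,F_t)$. Here $z$ is a fresh uniform marked pair if $F_t=1$ or $\omega_{t+1}=\mathsf{mark}$. In the remaining case, $z$ is a fresh uniform element of $\mathbb S_m^2$.

**Cost.** An action is *penalized* if it is rejected or bad. Let $b(u)=b_m$ if $u$ is matched at level $m$, and $b(u)=0$ if it is not matched. Set
$$c(x,u)=\tfrac12\big(1+\mathbf 1\{u\text{ is penalized in }x\}-b(u)\big)\in[0,1].$$

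**Verification of Assumption 1.1.** Part (i) holds with $\nu$ the point mass at $\circ$. For part (ii), let $\Psi=\psi\otimes\psi$, and let $\Pi_m$ be $\Psi$ conditioned on the pair of level $m$ being marked. If $u$ is not matched, then $\Lambda(\cdot|x,u)=\Psi$ for all $x$. If $u$ is matched at level $m$, then $\Lambda(\cdot|x,u)$ is one of
$$(1-p)\Psi+p\,\Pi_m,\qquad \delta\Psi+\rho\,\Pi_m.$$
We have $p\le\rho=Lp$ and $\delta\le1-p\le L\delta$. The last inequality is equivalent to $\delta(L+1)\ge1$. This proves (ii).

Let $\mathcal F_s$ be generated by all variables with time index less than $s$. Both marginals of $\Psi$ and of $\Pi_m$ equal $\psi$. Hence, for each agent $i$ and under every policy,
$$\text{given }\mathcal F_s\text{ and the sequence }(\omega_t),\text{ the measurements }y^i_s,y^i_{s+1},\dots\text{ are i.i.d. with law }\psi. \tag{9}$$
The next lemma limits the correlation between the two agents' measurements.

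**Lemma 4.1.** *Let $\kappa=\kappa_1\otimes\dots\otimes\kappa_n$, where each factor is $\Psi$ or some $\Pi_m$ with $q_m\ge q$. For $i=1,2$, let $B^i$ be a Borel set of measurement sequences of Agent $i$, and put $a^i=\psi^{\otimes n}(B^i)$. Then*
$$|\kappa(B^1\times B^2)-a^1a^2|\le q^{-1/2}\sqrt{a^1a^2}.$$

**Proof.** See the Appendix.

### 4.2 The cost without sharing

**Proposition 4.1.** *For every prior, every CDIS policy and every $T$,*
$$E\sum_{t<T}c_t\ge\frac T2-\sum_{m\in\mathcal M}b_m\min\{D_m,T\}.$$

**Proof.** Let $\ell^i_t$ be the level of $u_t^i$. Counting only times $t<T$, let $Z$ be the expected number of penalized actions, and let $X_m$ be the expected number of matched actions of level $m$. The expected total cost is
$$\tfrac12\Big(T+Z-\sum_mb_mX_m\Big). \tag{10}$$
Every unmatched action is rejected, so
$$N_m:=\sum_{t<T}\sum_{i=1}^2P(\ell_t^i=m)\le2X_m+Z. \tag{11}$$

*Step 1: Edits are penalized.* Say that Agent $i$ *edits* at time $t\ge1$ if $u_t^i\ne u^i_{t-1}\oplus y^i_t(\ell^i_{t-1})$. This event is determined by the agent's own measurements. By (9), it is independent of $\omega_t$. If $\omega_t\ne\mathsf{reset}$, an edit causes rejection. Hence
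$$\sum_{1\le t<T}P(\text{some agent edits at }t)\le2Z/\rho. \tag{12}$$

*Step 2: Decomposition by the last edit.* Fix $m$, write $D=D_m$, and fix $t$ with $D\le t<T$. For $1\le s\le t$ and $I\subseteq\{1,2\}$, let $W_{s,I}=W^1\cap W^2$. Here $W^i$ is the event that

* Agent $i$ edits at $s$ if $i\in I$, and does not edit at $s$ if $i\notin I$;
* Agent $i$ makes no edit in $(s,t]$;
* $\ell^i_t=m$.

Consider the event that $u_t$ is matched at level $m$ and nobody edits in $(t-m,t]$. It is the disjoint union of $W_{t-D+1,\emptyset}$ and the events $W_{s,I}$ with $t-D<s\le t-m$ and $I\ne\emptyset$. Fix one of these events and call it $W$.

Given $\mathcal F_s$, the event $W^i$ has the form $\{y^i_{[s,t]}\in B^i\}$. By (9),
$$a^i:=\psi^{\otimes(t-s+1)}(B^i)=P(W^i|\mathcal F_s).$$

*Step 3: The event $W$ is almost independent of $\omega_{[s,t]}$.* The event $W$ is an intersection of constraints that can be checked successively. At time $s$, exactly the agents in $I$ edit, and both levels are $m$. At each later time, nobody edits. As long as these constraints hold, the alarm satisfies
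$$F_s=\mathbf 1\{\omega_s\ne\mathsf{reset}\}\max\big\{F_{s-1},\mathbf 1\{I\ne\emptyset\}\big\},\qquad F_j=\mathbf 1\{\omega_j\ne\mathsf{reset}\}F_{j-1}\quad(j>s).$$

Condition on $\mathcal F_s$ and $\omega_{[s,t]}$. The values given by this recursion are then fixed. So, whenever the constraints before time $j$ hold, the conditional law of $y_j$ given the past is a fixed measure $\kappa_j$. Successive integration gives
$$P(W|\mathcal F_s,\omega_{[s,t]})=(\kappa_s\otimes\dots\otimes\kappa_t)(B^1\times B^2).$$

For $j>s$ we have $\kappa_j\in\{\Psi,\Pi_m\}$. The factor $\kappa_s$ may belong to another level. However, if $I\neq\{1,2\}$ and $a^1a^2>0$, an agent outside $I$ already has level $m$ at time $s-1$, so $\kappa_s\in\{\Psi,\Pi_m\}$ as well.

Put $\lambda_I=1/16$ for $I=\{1,2\}$, and $\lambda_I=1/(16D)$ otherwise. By Lemma 4.1, the last probability is within $\lambda_I\sqrt{a^1a^2}$ of $a^1a^2$, for every value of $\omega_{[s,t]}$. Therefore
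$$P(W|\mathcal F_s,\omega_{[s,t]})\ge P(W|\mathcal F_s)-2\lambda_I\sqrt{a^1a^2}. \tag{13}$$

*Step 4: Forcing a run.* We define an event $O$, determined by $\omega_{[s,t]}$, such that $u_t$ is bad on $W\cap O$.

If $I\ne\emptyset$, let $O$ be the event that there is no reset in $[s,s+m]$. It has probability $\rho^{m+1}$. On $W\cap O$, the alarm forces marked pairs at times $s+1,\dots,s+m$. These pairs are still in the logs at time $t$.

If $I=\emptyset$, let $O$ be the event that $\omega_{[s,t]}$ contains $m$ consecutive values $\mathsf{mark}$. On $W$, the logs at time $t$ record all $D$ of these steps, so $u_t$ is bad on $W\cap O$. Splitting the steps into disjoint blocks of length $m$,
$$P(O)\ge1-(1-p^m)^{\lceil L^m\rceil}\ge1-\exp(-\rho^m)\ge\rho^m/2.$$

In both cases $O$ is independent of $\mathcal F_s$ and $P(O)\ge4b_m$. From (13) we obtain
$$P(W,\ u_t\text{ is bad})\ge4b_m\Big(P(W)-2\lambda_IE\sqrt{a^1a^2}\Big), \tag{14}$$
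the inequality being trivial when the bracket is negative.

*Step 5: Summing the errors.* We sum $2\lambda_IE\sqrt{a^1a^2}$ over all $t$ and all events of Step 2.

* For $I=\{1,2\}$, the term is at most $(P(W^1)+P(W^2))/16$. For fixed $t$ and $i$, the events $W^i$ with different $s$ are disjoint subsets of $\{\ell^i_t=m\}$. These terms contribute at most $N_m/16$.
* For $|I|=1$, let $i$ be the agent outside $I$. Then $\sqrt{a^1a^2}\le\mathbf 1\{\ell^i_{s-1}=m\}$. Each $s$ occurs for at most $D$ values of $t$, so these terms contribute at most $N_m/8$.
* For $I=\emptyset$, the same indicator bound gives a contribution of at most $N_m/(8D)\le N_m/16$.

The total is at most $N_m/4$.

Let $Z_m$ be the expected number of bad actions of level $m$ before time $T$. The decomposition omits the times $t<D$, and the times with an edit in $(t-m,t]$. By (12), the expected number of the latter is at most $2mZ/\rho$. Summing (14) and then using (11),
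$$\begin{aligned}Z_m&\ge4b_m\Big(X_m-\min\{D_m,T\}-\frac{2mZ}\rho-\frac{N_m}4\Big)\\&\ge2b_mX_m-4b_m\min\{D_m,T\}-2m\rho^mZ.\end{aligned}$$
Now sum over $m$. Since $\sum_mZ_m\le Z$, condition (8) gives
$$2Z\ge2\sum_mb_mX_m-4\sum_mb_m\min\{D_m,T\}.$$
Substituting this in (10) completes the proof. ∎

### 4.3 The cost with periodic sharing

**Proposition 4.2.** *For every $m\in\mathcal M$ and $K\ge1$, there is a KSPISP policy such that, for every prior,*
$$\limsup_{T\to\infty}\frac1TE\sum_{t<T}c_t\le\frac12-\frac{b_m}2+48Kp^m.$$

**Proof.** Both agents always use level $m$. To *clear* means to play the log $(\bot,\dots,\bot)$. They clear at time $0$. They also clear at each later multiple of $K$ if the preceding period contained a bad action, which they learn from the shared actions. At all other times they append their measurements.

From one clearing up to the next, at most one action is rejected, namely the clearing itself, and at most $K$ actions are bad. It remains to count the clearings.

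Put $\bar p=p+1/q_m$. Since $\bar p\le p(1+1/m)$ and $m\ge1/(L-1)$, we have $\bar p\le\rho$ and $\bar p^m\le3p^m$. Let $n=\lfloor1/(4\bar p^m)\rfloor$. By (8), $n\ge1$, and so $1/n\le8\bar p^m\le24p^m$.

Generate in advance an independent uniform pair of level $m$ for each time $j$. Use it as the measurement pair of that level whenever the transition does not call for a marked pair. Call time $j$ *spontaneous* if this pair is marked or $\omega_j=\mathsf{mark}$. These events are independent over time, and each has probability at most $\bar p$.

Condition on the history through a clearing at time $s$. Until a bad action occurs, the agents only append. During that time, a pair can be marked only if its time is spontaneous or precedes the first reset after $s$. Consequently, a bad action in $(s,s+n]$ requires one of the following:

* There are $m$ consecutive spontaneous times in $(s,s+n]$.
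* For some $1\le k\le m$, there is no reset in $(s,s+k]$, and every time in $(s+k,s+m]$ is spontaneous.

The second case covers every run that begins before the first reset. The total probability is at most
$$n\bar p^m+\sum_{k=1}^m\rho^k\bar p^{m-k}\le\tfrac14+m\rho^m\le\tfrac12 .$$

Thus, with conditional probability at least $1/2$, a clearing is followed by $n$ steps without another. At most $T/n+1$ clearings before time $T$ can have this property. The expected number of clearings before $T$ is therefore at most $2(T/n+1)$. The average cost is at most $\frac12-\frac12b_m+(K+1)/n$, and $(K+1)/n\le48Kp^m$. ∎

### 4.4 Proof of Theorem 4.1

Take $\mathcal M=\{m_0,m_0+1,\dots\}$. Since $\sum_mb_m<\infty$, dominated convergence shows that the error term in Proposition 4.1 is $o(T)$. This term does not depend on the policy. Hence $g_\infty\ge1/2$. The identity
$$(1-\beta)\sum_{t\ge0}\beta^tEc_t=(1-\beta)^2\sum_{T\ge1}\beta^{T-1}\sum_{t<T}Ec_t \tag{15}$$
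also gives $\liminf_{\beta\uparrow1}(1-\beta)J_\infty\ge1/2$.

Given $K$, let
$$m=m(K)=\max\big\{m_0,\ \lceil\log_L(1536K/\rho)\rceil\big\}.$$
Then $48Kp^m\le\rho^{m+1}/32$, while $b_m/2=\rho^{m+1}/16$. By Proposition 4.2 and (15), both $g_K$ and $\limsup_{\beta\uparrow1}(1-\beta)J_K$ are at most $1/2-\rho^{m+1}/32$. Since $m\le m_0+\log_L(1536K/\rho)$ and $\rho=L^{-\theta}$,
$$\frac{\rho^{m+1}}{32}\ge\frac{\rho^{m_0+1}}{32}\Big(\frac{\rho}{1536}\Big)^{\theta}K^{-\theta}=:\eta K^{-\theta}.$$

For the finite model, take $\mathcal M=\{m(K)\}$. All spaces are then finite, and the same argument applies. ∎

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, its countable-state model satisfies, for all $n\ge1$,*
$$\eta\,n^{1-\theta}\le\sup_\mu V_n(\mu)-\inf_\mu V_n(\mu)\le C\,n^{1-\theta}.$$

**Proof.** The lower bound follows from (3) and Theorem 4.1 with $K=n$. The upper bound follows from Proposition 3.1. ∎

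Thus the effect of the initial distribution on the optimal total cost can grow polynomially with the horizon, even though the state regenerates at a geometric rate.

## 5 Conclusion

Under minorization and bounded likelihood ratios, periodic sharing approximates complete decentralization uniformly in the discount factor. When $\rho L>1$ and $\delta(L+1)\ge1$, the worst-case error has exact order $K^{-\theta}$. This error separates the two optimal values, so no refinement of the quantization of the reduced problem in [1] can remove it.

We have not determined the exact exponent when $\rho L>1$ and $\delta(L+1)<1$, nor whether logarithmic factors are needed when $\rho L\le1$. It also remains open whether decay like $K^{-\theta}$ with $\theta<1$ can occur in one fixed finite model of the class, or with channels whose densities are comparable as in Example 3.1.

## 6 Appendix

### 6.1 Proof of Lemma 4.1

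Fix a level $m$. Let $\mathsf A$ be the symmetric zero–one matrix, indexed by $\mathbb S_m$, whose entries indicate the marked pairs. Each row contains $q_m$ ones. Two distinct rows $(a,\alpha)$ and $(a',\alpha')$ have exactly one common nonzero column if $a\ne a'$, and none if $a=a'$. Hence
$$\mathsf A^2=q_m\mathsf I+\mathsf J-\mathsf B,$$
where $\mathsf J$ is the all-ones matrix and $\mathsf B$ is block diagonal with all-ones blocks. Since $\mathsf B$ is positive semidefinite, $\mathsf A/q_m$ has norm at most $q_m^{-1/2}$ on functions of mean zero.

Define $T_j$ on $L^2(\psi)$ by $T_jf(y^1)=E_{\kappa_j}[f(y^2)|y^1]$. It fixes constants and preserves means. If $\kappa_j=\Psi$, it annihilates functions of mean zero. If $\kappa_j=\Pi_m$, it averages out the other levels and then applies $\mathsf A/q_m$. In both cases its norm on functions of mean zero is at most $q^{-1/2}$.

Split each factor of $L^2(\psi^{\otimes n})$ into the constants and their orthogonal complement. The operator $T=\bigotimes_jT_j$ preserves each resulting orthogonal summand. Every summand other than the constants has at least one factor of mean zero, so $T$ has norm at most $q^{-1/2}$ on it. Therefore
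$$|\kappa(B^1\times B^2)-a^1a^2|=\big|\langle\mathbf 1_{B^1}-a^1,\ T(\mathbf 1_{B^2}-a^2)\rangle\big|\le q^{-1/2}\sqrt{a^1a^2}.\qquad∎$$
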